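\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\rmT}{\mathrm{T}}
\newcommand{\ff}{\mathrm{f}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfn}{\mathsf{n}}
\newcommand{\sfP}{\mathsf{P}}
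\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Bounding the Cost of Non-Minimal Modes\\ in Input-Output Data-Driven Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven control often uses more past samples than necessary, so that the autoregressive with exogenous inputs (ARX) model given by the Moore-Penrose inverse has non-minimal modes.
In this note, we bound the robustness that is lost by keeping them.
A regularized linear quadratic regulator for the unreduced model is compared with the best strictly causal linear time-invariant controller that could be designed with knowledge of the system order.
The data satisfy the usual rank condition, and the noise is arbitrary, with spectral norm at most the smallest nonzero singular value of the regressor matrix.
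For every multivariable system, stable or not, we prove that if some such controller achieves a decay rate $\rho<1$ robustly at noise level $\eps$, then the regulator stabilizes robustly at noise level $(1-\rho)\eps/\kappa$, divided by a fixed polynomial in the window length and the number of channels.
The constant $\kappa$ describes the experiment and never exceeds the condition number of the data matrix.
When only stability is asked of the competing controller, the guaranteed level is quadratic in $\eps$.
The regulator's relative excess cost is quadratic in the noise.
We also give unstable systems of order $n$ for which every design from $n$ past samples needs exponentially small noise, whereas the unreduced model with $9n$ past samples tolerates inverse-polynomial noise.
\end{abstract}

\begin{IEEEkeywords}
Data-driven control, robust control, system identification, linear systems.
\end{IEEEkeywords}

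\section{Introduction}\label{sec:intro}

Sufficiently rich input-output data span all finite trajectories of a linear time-invariant (LTI) system \cite{fundamental}.
This permits output prediction directly from data matrices \cite{DDsimul}, on which predictive control \cite{DeePC} and feedback design \cite{DDformulas} have been built.
The predictor is an autoregressive with exogenous inputs (ARX) model in the last $N$ inputs and outputs, and these samples can serve as the state of an \emph{extended} state-space representation.
Since the system order is rarely known, $N$ is chosen generously, and the model acquires \emph{non-minimal modes}.

Lee, Jo, Shim, D\"orfler, and Kim \cite{source} showed that these modes are stable when each output is predicted by means of the Moore-Penrose inverse; for sums of exponentials, a related fact goes back to Kumaresan \cite{Kumaresan}.
They also showed that stability survives sufficiently small noise if the inverse is truncated, and concluded that it gives no reason to reduce the model order.
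The effect of the modes on controller synthesis was left open.
This question decides whether order reduction can really be dispensed with.
The unreduced model ignores both the system order and the shift structure of the trajectories, so a design that exploits them might tolerate far more noise.

Much of the literature proceeds as if this were so.
The non-minimal part is removed by selecting rows of the data matrix \cite{MIMO} or by projection \cite{Kristovic}, or is avoided through an auxiliary system \cite{noisyIO}.
Robust designs address all models of a given lag that fit the data \cite{behavioralNoisy}, but no controller stabilizes this set when the model is over-parameterized \cite[Proposition~2]{delay}.
For measured states, the certainty-equivalent linear quadratic regulator (LQR) is known to succeed below system-dependent error levels \cite{Mania,CE}, and learning to stabilize can be exponentially hard \cite{hard}.
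For input-output data, prediction errors have been bounded in terms of the gap between subspaces \cite{Padoan}.
To our knowledge, the noise tolerated by an unreduced input-output design has not been compared with the best that is possible for the same system and data.

We make this comparison for all multivariable systems.
Suppose that the data satisfy the rank condition and that the noise is too small to hide the system order, as in \cite{source}.
Let $\eps_\MP$ be the noise level tolerated by a regularized LQR for the truncated Moore-Penrose model.
Let $\eps^\star_\rho$ be the level up to which \emph{some} strictly causal LTI controller gives the decay rate $\rho<1$ to all systems \emph{of the true order} that fit the data.
With $m$ inputs and $p$ outputs, our main result is
\begin{equation}\label{eq:intro}
    \eps_\MP\geq\frac{(1-\rho)\,\eps^\star_\rho}{1300\,\kappa\,(m+p)(N+1)^{7/2}}.
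\end{equation}
Here $\kappa$ is at most the condition number of the data matrix, and at most $2$ for long stationary experiments with white input.
No Riccati solution, controllability measure, or pole location enters the factor in \eqref{eq:intro}.
It therefore limits what can be gained by order reduction, structured low-rank approximation, and robust synthesis together.
For $\rho=1$, we obtain a bound that is quadratic in $\eps^\star_1$.
We also bound the loss in control performance, and show by an example that shortening the window to the system order can lower the tolerance exponentially.

The main step is a converse statement.
If a sinusoidal trajectory of a controller is close to the span of the data, we construct systems of the \emph{same order} that nearly produce those data and that the controller handles poorly.
Structured uncertainty is thus almost as harmful as unstructured uncertainty.
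A phenomenon of this kind is known for the distance of Toeplitz and Hankel matrices to singularity \cite{Rump}, by a different argument.

Section~\ref{sec:pre} defines the design and its benchmark, and Section~\ref{sec:motiv} gives a motivating example.
The main results are proved in Section~\ref{sec:main}.
Section~\ref{sec:window} returns to the example with a longer window, and Section~\ref{sec:conclusion} states the limits of the results.

\textit{Notations:}
We write $\norm{\cdot}$ for the Euclidean, $\ell_2$, and spectral norms, and $\norm{\cdot}_\infty$ for the supremum of the norm on the unit circle.
Vertical stacking is denoted by $\col(\cdot)$, and $w(a:b):=\col(w(a),\ldots,w(b))$.
For a matrix $X$, the symbols $X^*$, $X^\dagger$, and $\sigma_{\min}(X)$ stand for its conjugate transpose, Moore-Penrose inverse, and smallest \emph{nonzero} singular value.
Real subspaces are complexified when complex vectors are involved.
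The supremum of the empty set is zero.

\section{Problem Setup and Preliminaries}\label{sec:pre}

The unknown system is
\begin{equation}\label{eq:sys}
    \begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}=M\zeta(t),\quad
    M:=\begin{bmatrix}A&B\\ C&D\end{bmatrix},\quad
    \zeta:=\begin{bmatrix}x\\ u\end{bmatrix},
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and $y(t)\in\R^p$.
The pair $(C,A)$ is observable with observability index $l$.
Fix $N\geq1$ and put
\begin{equation*}
    w:=\col(u,y),\qquad q:=m+p,\qquad L:=N+1.
\end{equation*}
Let $\calB_j$ be the space of trajectories $w(0:j-1)$ of \eqref{eq:sys}.
A vector $w=w(0:N)\in\C^{qL}$ is called a \emph{window}, and $w^\flat$ denotes it without its last block $y(N)$.

The noise-free data matrix $\rmD=\col(\rmH,Y_\ff)\in\R^{qL\times\rmT}$ has its columns in $\calB_L$, where $Y_\ff$ holds the last $p$ rows and $\rmH$ is the regressor matrix.
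Apart from the order of rows, these are the matrices of \cite{source}.

\begin{assumption}\label{assum}
    $N\geq l$ and $\rank(\rmH)=mL+n$.
\end{assumption}

This assumption stands throughout.
It implies $\im(\rmD)=\calB_L$ and $\ker(\rmD)=\ker(\rmH)$ \cite[Lemma~1, Proposition~1]{source}.
We write
\begin{equation*}
    \sigma:=\sigma_{\min}(\rmH),\qquad \Pi:=I-\rmD\rmD^\dagger,
\end{equation*}
so that $\norm{\Pi w}$ is the distance from $w$ to $\calB_L$.
The designer receives a noise level $\eps$ and a matrix $\tilde\rmD=\col(\tilde\rmH,\tilde Y_\ff)$ with $\norm{\tilde\rmD-\rmD}\leq\eps$.
Both inputs and outputs may be corrupted.

\subsection{The Unreduced Design}

Let $\hat\rmH$ result from $\tilde\rmH$ by setting to zero the singular values that do not exceed $\eps$.
With $\chi(t):=w(t-N:t-1)$ and $\phi(t):=\col(\chi(t),u(t))$, the model is
\begin{equation}\label{eq:model}
    y(t)=\tilde Y_\ff\, g(t),\qquad g(t):=\hat\rmH^\dagger\phi(t).
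\end{equation}
All outputs are predicted jointly.
Shifting the samples in $\chi$ gives the extended representation $\chi(t+1)=\bfA\chi(t)+\bfB u(t)$ of dimension $qN$.
For $Q\succ0$ and $\lambda\geq0$, the \emph{Moore-Penrose regulator} is the LQR $u(t)=\bfK\chi(t)$ of this representation for
\begin{equation}\label{eq:cost}
    J:=\sum_{t\geq0}\left(\phi(t)^\top Q\phi(t)+\lambda\norm{g(t)}^2\right)=:\sum_{t\geq0}\norm{W\phi(t)}^2.
\end{equation}
Penalties on $g$ are customary in data-driven control \cite{DeePC,lowcomplexity}.
The weights enter our bounds through $\mu:=\sqrt{\lambda_+/\lambda_-}\geq1$, where
\begin{equation*}
    \lambda_+:=\lambda+\norm{Q}\norm{\tilde\rmH}^2,\quad
    \lambda_-:=\lambda+\sigma_{\min}(Q)\sigma_{\min}(\hat\rmH)^2.
\end{equation*}
The regulator is called \emph{regularized} if $\lambda\geq\norm{Q}\norm{\tilde\rmH}^2$, in which case $\mu\leq\sqrt2$.
The design uses neither $n$ nor $l$.

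\subsection{The Benchmark}

By a \emph{controller} $\calK$ we mean a real, strictly causal LTI system of any finite order,
\begin{equation}\label{eq:ctrl}
    \xi(t+1)=A_K\xi(t)+B_Ky(t),\qquad u(t)=C_K\xi(t).
\end{equation}
The Moore-Penrose regulator has this form with $\xi=\chi$.
A controller \emph{$\rho$-stabilizes} a system if all closed-loop eigenvalues have modulus less than $\rho$, and \emph{stabilizes} it if this holds for $\rho=1$.

Let $\Sigma(\tilde\rmD,\eps)$ be the set of real systems with $n$ states for which some matrix $\rmD'$ of their length-$L$ trajectories satisfies $\norm{\rmD'-\tilde\rmD}\leq\eps$.
This set contains \eqref{eq:sys}.

\begin{definition}\label{def:tol}
    For $\rho\in(0,1]$, let $\eps^\star_\rho$ be the supremum of all $\eps\in(0,\sigma]$ for which a single controller $\rho$-stabilizes every system in $\Sigma(\rmD,\eps)$.
    Let $\eps_\MP$ be the supremum of all $\bar\eps\in(0,\sigma]$ such that, whenever $\norm{\tilde\rmD-\rmD}\leq\eps\leq\bar\eps$, every regularized Moore-Penrose regulator exists and stabilizes every system in $\Sigma(\tilde\rmD,\eps)$.
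\end{definition}

At noise level $\eps$, any member of $\Sigma(\rmD,\eps)$ may have produced the measurement $\tilde\rmD=\rmD$.
Hence, for $\eps^\star_\rho<\eps\leq\sigma$, no method that returns a controller \eqref{eq:ctrl} can guarantee the rate $\rho$, even if it knows $n$.
In particular, $\eps_\MP\leq\eps^\star_1$.
The restriction $\eps\leq\sigma$ is part of the benchmark; beyond it, noise can lower the rank of $\rmH$.

\subsection{A Constant of the Experiment}

A trajectory of length at least $N$ determines its states.
The state-input sequence of the window $\rmD g$ is therefore $\zeta(t)=Z_tg$ for certain matrices $Z_0,\ldots,Z_N$.
As $Z_0$ has full row rank,
\begin{equation*}
    \Gamma:=\frac1L\sum_{t=0}^NZ_tZ_t^\top\succ0.
\end{equation*}
Let $\kappa\geq1$ be the smallest number such that
\begin{equation}\label{eq:kappa}
    \norm{g}^2\leq\kappa^2\sum_{t=0}^N\norm{\Gamma^{-1/2}Z_tg}^2\quad\text{for all }g\in\im(\rmD^\top).
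\end{equation}

\begin{lemma}\label{lem:kappa}
    The following hold:
    \begin{enumerate}
        \item $\kappa\leq\norm{\rmD}/\sigma_{\min}(\rmD)$.
        \item Let $\Xi$ collect the vectors $\col(x(0),u(0:N))$ of the columns of $\rmD$. Let $\Phi=\diag(\Phi_x,\Phi_u,\ldots,\Phi_u)\succ0$ be the covariance of this vector in a stationary experiment with white input. If $\frac12\Phi\preceq\Xi\Xi^\top/\rmT\preceq2\Phi$, then $\kappa\leq2$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    1) Write $w(t)=O\zeta(t)$.
    Each $OZ_t$ is a block row of $\rmD$, so $\norm{O\Gamma^{1/2}}\leq\norm{\rmD}$.
    Thus $\sigma_{\min}(\rmD)^2\norm{g}^2\leq\norm{\rmD g}^2\leq\norm{\rmD}^2\sum_t\norm{\Gamma^{-1/2}Z_tg}^2$.

    2) Since $\ker(\Xi)=\ker(\rmD)$, we have $\norm{g}^2\leq(2/\rmT)\norm{\Phi^{-1/2}\Xi g}^2$.
    Stationarity gives $\Gamma\preceq2\rmT\diag(\Phi_x,\Phi_u)$, so the sum in \eqref{eq:kappa} is at least $\norm{\Phi^{-1/2}\Xi g}^2/(2\rmT)$.
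\end{proof}

\section{Motivation}\label{sec:motiv}

For a single-output system, the choice $N=n$ eliminates the non-minimal modes and may appear to be the safest.
The following example shows otherwise.

For $n\geq2$, let $\nu:=n-1$, $\sfd(z):=(z-\frac12)^\nu$, and $\sfn(z):=(1-\frac z2)^\nu$.
Consider a minimal realization of
\begin{equation}\label{eq:example}
    \frac{z\,\sfn(z)}{z\,\sfd(z)+2\,\sfn(z)}.
\end{equation}
The numerator and denominator are coprime, so the order is $n$.
All poles are unstable, because $\lvert\sfd\rvert\leq\lvert\sfn\rvert$ and $\sfn\neq0$ on the closed unit disk.
Still, the system is easy to control: $u(t)=2y(t-1)$ gives the closed-loop polynomial $z^2\sfd(z)$.

\begin{proposition}\label{prop:short}
    For \eqref{eq:example} with $N=n$ and any data $\rmD$, the set $\Sigma(\rmD,\eps)$ contains an unstabilizable system whenever
    \begin{equation*}
        \eps\geq10\sqrt{n+1}\;3^{-n}\norm{\rmD}.
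    \end{equation*}
\end{proposition}

\begin{proof}
    Identify $\sfP(z):=[-z\sfn(z),\ z\sfd(z)+2\sfn(z)]$ with its row of coefficients, so that $\sfP\rmD=0$.
    Let $\sfP'(z):=\sfP(z)-\sfP(1)$.
    The observer canonical form of the ARX equation $\sfP'$ has $n$ states and an uncontrollable mode at $z=1$, and its windows form the hyperplane $\ker(\sfP')$.
    Projecting the columns of $\rmD$ onto this hyperplane changes $\rmD$ by $\norm{\sfP'\rmD}/\norm{\sfP'}\leq\norm{\sfP(1)}\norm{\rmD}/\norm{\sfP'}$.
    The claim follows from $\norm{\sfP(1)}=\sqrt{10}\,2^{-\nu}$ and $\sqrt{n+1}\,\norm{\sfP'}\geq\norm{\sfP'(-1)}\geq(3/2)^\nu$.
\end{proof}

Section~\ref{sec:window} shows that this obstruction disappears for $N=9n$.
A long window can thus be necessary, and it remains to see whether the resulting model must be reduced before it is used.

\section{Main Results}\label{sec:main}

We first introduce a stability margin that is measured on windows, and relate it to the Moore-Penrose predictor.
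We then show that such a margin is sufficient for the unreduced design to succeed, and necessary for any design to succeed with a given decay rate.

\subsection{A Stability Margin on Windows}

For $z\in\C$, consider the exponential windows
\begin{equation}\label{eq:exp}
    e=\col(v,zv,\ldots,z^Nv),\qquad v=\col(v_u,v_y)\in\C^q.
\end{equation}
Let $\calE_z(\calK)$ consist of those that are compatible with the controller, meaning that $z\xi=A_K\xi+B_Kv_y$ and $v_u=C_K\xi$ for some $\xi$.

\begin{lemma}\label{lem:disjoint}
    If $\calK$ stabilizes \eqref{eq:sys} and $\lvert z\rvert\geq1$, then $\calE_z(\calK)\cap\calB_L=\{0\}$.
\end{lemma}

\begin{proof}
    Let $e$ belong to both sets and have states $x(t)$.
    The zero trajectory $e(1:N)-ze(0:N-1)$ has the initial state $x(1)-zx(0)$, which vanishes since $N\geq l$.
    The closed-loop matrix therefore multiplies $\col(x(0),\xi)$ by $z$.
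    By stability this vector is zero, and so is $v$.
\end{proof}

\begin{definition}\label{def:margin}
    A controller $\calK$ has \emph{margin} $b>0$ if it stabilizes \eqref{eq:sys} and
    \begin{equation*}
        \norm{\Pi e}\geq b\,\norm{\rmD^\dagger e}\quad\text{for all }e\in\calE_z(\calK),\ \lvert z\rvert=1.
    \end{equation*}
\end{definition}

This is a finite-window, data-weighted analogue of the margin used with the gap metric \cite{gap}.
It involves the distance to $\calB_L$, that is, all linear relations that the system satisfies on a window.
An ARX model retains only $p$ of these relations.
For the Moore-Penrose predictor $h^\top:=Y_\ff\rmH^\dagger$, they are the orthonormal rows of
\begin{equation*}
    R:=S^{-1/2}\begin{bmatrix}-h^\top&I_p\end{bmatrix},\qquad S:=I_p+h^\top h.
\end{equation*}
The next lemma shows that these rows control all the others.
It is a quantitative form of the stability result in \cite{source}, and its proof compares forward and backward predictions, as in the classical theory of multivariate autoregression \cite{Whittle}.

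\begin{lemma}\label{lem:dominate}
    Every window \eqref{eq:exp} with $\lvert z\rvert\geq1$ satisfies $\norm{\Pi e}\leq L\norm{Re}$.
\end{lemma}

\begin{proof}
    The space $\calB_L^\perp$ contains $\calB_N^\perp\times\{0\}$ and $\{0\}\times\calB_N^\perp$, each with codimension $p$.
    If $a$ lies in the former, then $\rmH^\top a^\flat=0$, and hence $Ra=0$.
    Since $R\rmD=0$, the orthogonal complement of $\calB_N^\perp\times\{0\}$ in $\calB_L^\perp$ is $\im(R^\top)$.

    Let $k_0$ be the projection of $e(0:N-1)$ onto $\calB_N^\perp$.
    As $e(1:N)=ze(0:N-1)$, we have two orthogonal decompositions
    \begin{equation*}
        \Pi e=\col(k_0,0)+a_1=\col(0,zk_0)+a_2,
    \end{equation*}
    with $\norm{a_1}=\norm{Re}$.
    From $\lvert z\rvert\geq1$ we get $\norm{a_2}\leq\norm{a_1}$.
    The $N\times N$ shift matrix has numerical radius $\cos(\pi/L)$, so
    \begin{align*}
        4\norm{Re}^2&\geq\norm{\col(k_0,0)-\col(0,zk_0)}^2\\
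        &\geq\left(1+\lvert z\rvert^2-2\lvert z\rvert\cos\tfrac\pi L\right)\norm{k_0}^2\\
        &\geq4\sin^2\left(\tfrac\pi{2L}\right)\norm{k_0}^2\geq8L^{-2}\norm{k_0}^2,
    \end{align*}
    where $L\geq2$ was used.
    Hence $\norm{\Pi e}^2\leq(1+L^2/2)\norm{Re}^2\leq L^2\norm{Re}^2$.
\end{proof}

\subsection{Sufficiency of the Margin}

For the analysis, let $\hat R:=S^{-1/2}[-\tilde Y_\ff\hat\rmH^\dagger,\ I_p]$.
Every signal $w$ satisfies
\begin{equation}\label{eq:forced}
    \chi(t+1)=\bfA\chi(t)+\bfB u(t)+\bfE d(t),\quad \eta(t)=W\phi(t),
\end{equation}
where $d(t):=\hat Rw(t-N:t)$ is the normalized prediction error and $\bfE:=\col(0,S^{1/2})$.
We need a perturbation estimate and a property of the LQR.

\begin{lemma}\label{lem:perturb}
    Let $\norm{\tilde\rmD-\rmD}\leq\eps\leq\sigma/4$, and put $\lvert w\rvert_\rmD:=\norm{\rmD^\dagger w}+\norm{\Pi w}/\sigma$.
    Then the following hold:
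    \begin{enumerate}
        \item Every $w\in\C^{qL}$ satisfies $\norm{(\hat R-R)w}\leq4\eps\lvert w\rvert_\rmD$ and $\norm{Ww^\flat}\leq\frac43\sqrt{\lambda_+}\,\lvert w\rvert_\rmD$.
        \item Every system in $\Sigma(\tilde\rmD,\eps)$ is observable, and its windows satisfy $\norm{\hat Rw}\leq6\eps\norm{Ww^\flat}/\sqrt{\lambda_-}$.
    \end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:LQR}
    Suppose that some controller stabilizes \eqref{eq:forced} with $\ell_2$ gain at most $\gamma$ from $d$ to $\eta$.
    Then the Moore-Penrose regulator exists and stabilizes \eqref{eq:forced} with gain at most $2qL\gamma$.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{theorem}\label{thm:suff}
    Under Assumption~\ref{assum}, suppose that some controller has margin $b\in(0,\sigma]$.
    Let $\norm{\tilde\rmD-\rmD}\leq\eps\leq\sigma/4$ and
    \begin{equation*}
        \theta:=64\,\mu\,qL^2\,\eps/b<1.
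    \end{equation*}
    Then the Moore-Penrose regulator exists and stabilizes every system in $\Sigma(\tilde\rmD,\eps)$.
    On each such system, and from any history $\chi(0)$ generated by it, the cost \eqref{eq:cost} satisfies
    \begin{equation}\label{eq:subopt}
        J-J^\star\leq9\theta^2J,
    \end{equation}
    where $J^\star$ is the minimum of \eqref{eq:cost} over all inputs to that system.
\end{theorem}

\begin{proof}
    Let $\calK$ have margin $b$, and let $e\in\calE_z(\calK)$ with $\lvert z\rvert=1$.
    By Lemma~\ref{lem:dominate}, $\lvert e\rvert_\rmD\leq2\norm{\Pi e}/b\leq2L\norm{Re}/b$.
    Since $\theta<1$ implies $8L\eps/b\leq1/2$, Lemma~\ref{lem:perturb} gives
    \begin{equation}\label{eq:close}
        \norm{(\hat R-R)e}\leq\tfrac12\norm{Re},\quad
        \norm{We^\flat}\leq\frac{16L\sqrt{\lambda_+}}{3b}\norm{\hat Re}.
    \end{equation}

    We claim that $\calK$ stabilizes \eqref{eq:forced}.
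    For $\tau\in[0,1]$, connect $\calK$ to the extended representation of the ARX equation $R_\tau:=R+\tau(\hat R-R)$.
    The closed-loop matrix is continuous in $\tau$.
    An eigenvector $\col(\chi,\xi)$ with eigenvalue $z$, $\lvert z\rvert\geq1$, yields a window $e\in\calE_z(\calK)$ with $R_\tau e=0$.
    Here $e\neq0$, for otherwise $\chi=0$ and $\col(0,\xi)$ would be an unstable eigenvector of the loop with \eqref{eq:sys}.
    By Lemmas~\ref{lem:disjoint} and \ref{lem:dominate}, $Re\neq0$.
    This excludes such an eigenvalue when $\tau=0$.
    By \eqref{eq:close}, it also excludes $\lvert z\rvert=1$ for every $\tau$, and the claim follows by continuity.

    In the steady state of this loop under a sinusoidal $d$, the window $e$ lies in $\calE_z(\calK)$, with $d=\hat Re$ and $\eta=We^\flat$.
    Thus \eqref{eq:close} bounds the gain.
    By Lemma~\ref{lem:LQR}, the regulator exists, and its transfer function $T_2$ from $d$ to $\eta$ satisfies
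    $\norm{T_2}_\infty\leq32qL^2\sqrt{\lambda_+}/(3b)$.
    Together with Lemma~\ref{lem:perturb}, this shows that every trajectory of a system in $\Sigma(\tilde\rmD,\eps)$ satisfies
    \begin{equation}\label{eq:smallgain}
        \norm{T_2d}\leq\theta\norm{\eta}
    \end{equation}
    on each time interval starting at zero.

    Now apply the regulator to such a system.
    After $N$ steps, $\chi$ is a history of the system, and we start the time there.
    Then $\eta=\eta_0+T_2d$, where $\eta_0\in\ell_2$ is the optimal response of the model from $\chi(0)$.
    By \eqref{eq:smallgain}, $\norm{\eta}\leq\norm{\eta_0}/(1-\theta)$.
    Hence $w(t)\to0$, and $x(t)\to0$ by observability, which proves stability.

    Finally, let $\eta^\star$ be the optimal response of the system, and let $\eta_1:=\eta-\eta^\star$, with prediction error $d_1$.
    This is a response of the system from rest, so optimality gives $\langle\eta_1,\eta^\star\rangle=0$.
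    Therefore $J-J^\star=\norm{\eta_1}^2=\langle\eta_1,\eta\rangle$.
    Similarly, $\eta_1-T_2d_1$ is an $\ell_2$ response of the undisturbed model from rest, and so is orthogonal to $\eta_0=\eta-T_2d$.
    Expanding this orthogonality and using \eqref{eq:smallgain}, we obtain $\langle\eta_1,\eta\rangle\leq(2\theta+\theta^2)\norm{\eta_1}\norm{\eta}$.
    Hence $\norm{\eta_1}\leq3\theta\norm{\eta}$, which is \eqref{eq:subopt}.
\end{proof}

Theorem~\ref{thm:suff} includes the unregularized choice $\lambda=0$, at the price of a larger $\mu$.
With $\eps=0$, it shows that the non-minimal modes cause no loss of nominal performance.

\subsection{Necessity of the Margin}

A small margin means that a small change of $\rmD$ brings a sinusoid of the controller into its image.
The changed matrix need not consist of trajectories of any system with $n$ states, however, and a designer who knows the order may disregard it.
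The next theorem shows that this knowledge is of limited help.

\begin{theorem}\label{thm:nec}
    Under Assumption~\ref{assum}, let $0<\eps\leq\sigma$ and $0<\rho<1$.
    Every controller that $\rho$-stabilizes all systems in $\Sigma(\rmD,\eps)$ has margin
    \begin{equation*}
        b=\frac{(1-\rho)\,\eps}{14\,\kappa\,L^{3/2}}.
    \end{equation*}
\end{theorem}

\begin{proof}
    Let $\calK$ be such a controller; in particular, it stabilizes \eqref{eq:sys}.
    Fix $z_0$ with $\lvert z_0\rvert=1$ and a nonzero $e\in\calE_{z_0}(\calK)$, with the associated $v$ and $\xi$.
    Put $g:=\rmD^\dagger e$ and $k:=\Pi e=e-\rmD g$.
    By Lemma~\ref{lem:disjoint}, $k\neq0$.
    We must show that $b\norm{g}\leq\norm{k}$.
    Below, $*$ denotes causal convolution on $\{0,\ldots,N\}$.

    \emph{Step 1: a disturbance that is hardly visible on a window.}
    Let $\bar x$ be the initial state of $\rmD g$, and define
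    \begin{equation*}
        \bar\zeta:=\col(\bar x,v_u),\qquad \psi:=\col(z_0\bar x,v_y)-M\bar\zeta.
    \end{equation*}
    Consider the system with a scalar disturbance $s$,
    \begin{equation}\label{eq:fault}
        \col(x(t+1),y(t))=M\zeta(t)+\psi s(t).
    \end{equation}
    The window $e$, with states $z_0^t\bar x$, solves \eqref{eq:fault} for $s(t)=z_0^t$.
    Hence $k$ solves it for the same $s$ \emph{from the zero state}, with the state-input sequence
    \begin{equation}\label{eq:zetak}
        \zeta_k(t)=z_0^t\bar\zeta-Z_tg.
    \end{equation}
    Extend these signals by zero to $t=-1$, and set
    \begin{equation*}
        f(t):=k(t)-z_0k(t-1),\quad \zeta_f(t):=\zeta_k(t)-z_0\zeta_k(t-1).
    \end{equation*}
    Then $(f,\zeta_f)$ solves \eqref{eq:fault} from the zero state when $s$ is the unit pulse at $t=0$, and $\norm{f}\leq2\norm{k}$.

    Next we bound $\zeta_f$.
    Since $f(1:N)\in\calB_N$, there is $g_1$ with $\rmH g_1=\col(f(1:N),0)$.
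    There is also $g_0$ with $\rmH g_0=\col(0,f_u(0))$, where $f_u$ is the input part of $f$.
    Both can be chosen with norm at most $2\norm{k}/\sigma$.
    As $N\geq l$, we have $\zeta_f(t+1)=Z_tg_1$ for $0\leq t<N$, and $\zeta_f(0)=Z_Ng_0$.
    Any $c\in\C^{n+m}$ with $c^*\Gamma c=1$ satisfies $\sum_t\norm{c^*Z_t}^2=L$, and so, by the Cauchy-Schwarz inequality,
    \begin{equation}\label{eq:l1}
        \sum_{t=0}^N\lvert c^*\zeta_f(t)\rvert\leq2L\norm{k}/\sigma.
    \end{equation}

    \emph{Step 2: systems of order $n$ that fit the data.}
    Let $(\psi',f',\zeta')$ be either the real or the imaginary part of $(\psi,f,\zeta_f)$.
    Since $M$ and the pulse are real, $(f',\zeta')$ is a pulse response of \eqref{eq:fault} with $\psi'$ in place of $\psi$.
    Let $c$ be real with $c^\top\Gamma c=1$.
    We claim that, for real $\alpha$,
    \begin{equation}\label{eq:family}
        M+\alpha\psi'c^\top\in\Sigma(\rmD,\eps)\quad\text{if }\lvert\alpha\rvert\leq\alpha_0:=\frac{\eps}{4L\norm{k}}.
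    \end{equation}
    Given $a\in\R^\rmT$, consider the equation
    \begin{equation}\label{eq:loop}
        s(t)=\alpha c^\top\big(Z_ta+(\zeta'*s)(t)\big),\quad0\leq t\leq N.
    \end{equation}
    By \eqref{eq:l1}, the map $s\mapsto\alpha c^\top\zeta'*s$ has norm at most $\eps/(2\sigma)\leq1/2$.
    Thus \eqref{eq:loop} has a unique solution, which is linear in $a$ and satisfies $\norm{s}\leq2\alpha_0\sqrt L\norm{a}$.
    Define $\rmD'a:=\rmD a+f'*s$.
    By superposition, this window solves the disturbed equation with state-input sequence $Z_ta+(\zeta'*s)(t)$.
    By \eqref{eq:loop}, it is a trajectory of the system $M+\alpha\psi'c^\top$.
    Moreover,
    \begin{equation*}
        \norm{(\rmD'-\rmD)a}\leq\sqrt L\norm{f'}\norm{s}\leq4L\alpha_0\norm{k}\norm{a}=\eps\norm{a},
    \end{equation*}
    which proves \eqref{eq:family}.

    \emph{Step 3: the consequence of robustness.}
    Let $F$ be the transfer function from $s$ to $c^\top\zeta$ when $\calK$ is connected to \eqref{eq:fault} with $\psi'$.
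    It is analytic for $\lvert z\rvert\geq\rho$, and $F(\infty)=0$ because $\zeta=\col(x,C_K\xi)$.
    If $\alpha F(z)=1$, then $z$ is a closed-loop eigenvalue for $M+\alpha\psi'c^\top$.
    Hence, by \eqref{eq:family}, the function $\omega\mapsto\alpha_0F(\rho/\omega)$ vanishes at zero and maps the open unit disk into
    $\C\setminus\{r\in\R:\lvert r\rvert\geq1\}$.
    As in the gain margin problem \cite{KT}, we use a conformal map of the disk onto this domain, namely $2\omega/(1+\omega^2)$.
    The Schwarz lemma gives
    \begin{equation}\label{eq:schwarz}
        \alpha_0\lvert F(z_0)\rvert\leq\frac{2\rho}{1-\rho^2}\leq\frac1{1-\rho}.
    \end{equation}

    The sequence $z_0^t\col(\bar x,\xi)$ is the closed-loop steady state of \eqref{eq:fault} for $s(t)=z_0^t$.
    Therefore $c^\top\bar\zeta=F_{\rm re}(z_0)+\mathrm{i}F_{\rm im}(z_0)$, where the subscripts indicate the choice of $\psi'$.
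    By \eqref{eq:schwarz}, $\lvert c^\top\bar\zeta\rvert\leq8L\norm{k}/((1-\rho)\eps)$.
    Maximizing over real $c$, separately for the real and imaginary parts of $\bar\zeta$, yields
    \begin{equation*}
        \norm{\Gamma^{-1/2}\bar\zeta}\leq\frac{8\sqrt2\,L\norm{k}}{(1-\rho)\eps}.
    \end{equation*}

    \emph{Step 4: conclusion.}
    Since $\zeta_k(t)=\sum_{j=0}^tz_0^{t-j}\zeta_f(j)$, the bound \eqref{eq:l1} gives $\norm{\Gamma^{-1/2}\zeta_k(t)}\leq2L\norm{k}/\sigma\leq2L\norm{k}/\eps$.
    Then \eqref{eq:zetak} and $8\sqrt2+2<14$ imply
    \begin{equation*}
        \norm{\Gamma^{-1/2}Z_tg}\leq\frac{14L\norm{k}}{(1-\rho)\eps},\quad0\leq t\leq N.
    \end{equation*}
    Inequality \eqref{eq:kappa} extends to complex $g$, and gives $b\norm{g}\leq\norm{k}$.
\end{proof}

\subsection{Comparison with the Best Design}

The two theorems combine into our main result.

\begin{theorem}\label{thm:main}
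    Under Assumption~\ref{assum}, the noise levels in Definition~\ref{def:tol} satisfy, for every $\rho\in(0,1)$,
    \begin{equation}\label{eq:main}
        \frac{(1-\rho)\,\eps^\star_\rho}{1300\,\kappa\,qL^{7/2}}\leq\eps_\MP\leq\eps^\star_1.
    \end{equation}
    Without reference to a decay rate,
    \begin{equation}\label{eq:main2}
        \frac{\eps_\MP}{\norm{\rmD}}\geq\frac1{5200\,\kappa\,qL^{9/2}}\left(\frac{\eps^\star_1}{\norm{\rmD}}\right)^2.
    \end{equation}
\end{theorem}

\begin{proof}
    The upper bound was noted after Definition~\ref{def:tol}.
    For $0<\eps<\eps^\star_\rho$, Theorem~\ref{thm:nec} provides a controller with margin $b=(1-\rho)\eps/(14\kappa L^{3/2})\leq\sigma$.
    A regularized design has $\mu\leq\sqrt2$, so Theorem~\ref{thm:suff} applies at every noise level up to $b/(91qL^2)$.
    Since $14\cdot91<1300$, this proves \eqref{eq:main}.

    For \eqref{eq:main2}, let $0<\eps<\eps^\star_1$, let $\calK$ stabilize all of $\Sigma(\rmD,\eps)$, and put $\rho:=1-\eps/(2N\norm{\rmD})$.
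    Take $(A',B',C',D')\in\Sigma(\rmD,\eps/2)$ with data $\rmD'$.
    Let $\Lambda$ multiply the sample at time $t$ of a window by $\rho^{N-t}$.
    The columns of $\Lambda\rmD'$ are trajectories of $(A'/\rho,B'/\rho,C',D')$, and
    \begin{equation*}
        \norm{\Lambda\rmD'-\rmD}\leq\eps/2+(1-\rho^N)\norm{\rmD}\leq\eps.
    \end{equation*}
    So $\calK$ stabilizes the scaled system.
    Equivalently, $(\rho A_K,\rho B_K,C_K)$ $\rho$-stabilizes $(A',B',C',D')$.
    Thus $\eps^\star_\rho\geq\eps/2$, and \eqref{eq:main2} follows from \eqref{eq:main} as $\eps\to\eps^\star_1$.
\end{proof}

The regulator does not depend on $\rho$, so \eqref{eq:main} can be used with the most favorable rate.
For fixed $N$, $q$, $\kappa$, and $\rho$, the factor is the same for every system, however unstable or nearly uncontrollable it is.

\begin{remark}\upshape
    The factor $1-\rho$ arises only because $\alpha$ in \eqref{eq:family} is real.
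    If the competing controller must also stabilize the systems with complex coefficients that fit the data, then $\alpha$ ranges over a disk and \eqref{eq:schwarz} improves to $\alpha_0\lvert F(z_0)\rvert<1$.
    For that benchmark, the lower bound in \eqref{eq:main} holds for mere stability, with the factor $1-\rho$ deleted.\qed
\end{remark}

\section{Effect of the Window Length}\label{sec:window}

We return to the system \eqref{eq:example}, now with a model that has at least $8n$ non-minimal modes.

\begin{proposition}\label{prop:long}
    For \eqref{eq:example}, under Assumption~\ref{assum}, the following hold:
    \begin{enumerate}
        \item If $N\geq9n$, then $\eps_\MP\geq\sigma_{\min}(\rmD)/(4000L^{5/2})$.
        \item Let $\rmD\rmD^\top$ be the stationary covariance of a window under $u(t)=2y(t-1)+r(t)$, where $r$ is white with unit variance. Then $\norm{\rmD}\leq\sqrt{10}$ for every $N$, and $\sigma_{\min}(\rmD)\geq1/6$ for $N\geq9n$.
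    \end{enumerate}
\end{proposition}

\begin{proof}
    1) Let $z^{-8\nu}\sfc(z)$ be the Taylor polynomial of degree $8\nu$ of $(1-\omega/2)^{-\nu}$, evaluated at $\omega=1/z$.
    Cauchy's estimate on $\lvert\omega\rvert=3/2$ bounds the $j$-th Taylor coefficient by $4^\nu(2/3)^j$.
    Hence
    \begin{equation}\label{eq:cd}
        \norm{\sfc\sfd-z^{9\nu}}_\infty\leq2\left(6\,(2/3)^8\right)^\nu<1/2.
    \end{equation}
    The coefficient row of $z^{N-n-8\nu}\sfc(z)\sfP(z)$ annihilates $\calB_L$ and has last entry one.
    Its norm is at most $\frac32\sqrt{10}$, since $\norm{\sfP(z)}\leq\sqrt{10}\,\lvert\sfd(z)\rvert$ on the unit circle.

    For the controller $u(t)=2y(t-1)$ and $\lvert z\rvert=1$, the space $\calE_z(\calK)$ is spanned by the window $e$ with $v=\col(2/z,1)$.
    Here $\norm{e}=\sqrt{5L}$ and $\sfP(z)v=z\sfd(z)$.
    Applying the above row to $e$ and using \eqref{eq:cd} gives $\norm{\Pi e}\geq1/(3\sqrt{10})$.
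    The controller therefore has margin $b:=\sigma_{\min}(\rmD)/(22\sqrt L)$.
    As $h$ has minimum norm, $\norm{\col(I,h^\top)}\leq\frac32\sqrt{10}$, and $\rmD=\col(I,h^\top)\rmH$ shows that $b\leq\sigma$.
    Theorem~\ref{thm:suff} with $q=2$ and $\mu\leq\sqrt2$ proves the claim.

    2) The map from $r$ to $y$ is the stable all-pass filter $\sfn/\sfd$, which gives $\norm{\rmD}\leq\sqrt{10}$.
    For the second bound, it suffices to generate each $w\in\calB_L$ with $\norm{w}=1$ by a signal $r$ on $(-\infty,N]$ of energy at most $36$.
    Realize $\sfn/\sfd$ with an orthogonal system matrix, state $x_0$, and state matrix $A_0$; then $\col(x_0(t),y(t-1))$ is a state of \eqref{eq:example}.
    Since $\sfd(A_0)=0$, von Neumann's inequality and \eqref{eq:cd} give $\norm{A_0^N}\leq1/2$.

    We have $\norm{r(1:N)}^2\leq5$.
    The free response from $x_0(1)$ over $N$ steps thus has norm at most $1+\sqrt5$, and its energy is at least $\frac34\norm{x_0(1)}^2$.
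    Hence $\norm{x_0(1)}^2\leq14$ and, by orthogonality, $\norm{x_0(0)}^2+r(0)^2\leq15$.
    From $2y(-1)=u(0)-r(0)$ we get $y(-1)^2\leq6$.
    The initial state is reached with input energy $\norm{x_0(0)}^2+y(-1)^2$, so the total energy is at most $26$.
\end{proof}

For this one experiment, Proposition~\ref{prop:short} limits every design with $N=n$ to a noise level of order $\sqrt n\,3^{-n}$.
With $N=9n$, the unreduced design tolerates a level of order $n^{-5/2}$.

\section{Conclusions}\label{sec:conclusion}

We have bounded the cost of keeping the non-minimal modes of the Moore-Penrose predictor in controller design.
A regularized LQR for the unreduced model attains the noise tolerance of the best order-aware design with decay rate $\rho$, up to $\kappa/(1-\rho)$ times a polynomial in the dimensions, and its relative excess cost is quadratic in the noise.
Avoiding the modes by a minimal window can be exponentially worse.

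The comparison covers strictly causal LTI controllers and unstructured noise of norm at most $\sigma_{\min}(\rmH)$.
It does not cover adaptive controllers, larger noise, or methods that use statistical or Hankel structure of the noise.
The constants and the powers of $L$ and $1-\rho$ are not claimed to be optimal.

\appendices

\section{Proof of Lemma~\ref{lem:perturb}}

Let $E:=\tilde\rmD-\rmD$.
By Weyl's inequality, $\hat\rmH$ has rank $mL+n$, and
\begin{equation*}
    \norm{\tilde\rmH-\hat\rmH}\leq\eps,\quad
    \norm{\hat\rmH^\dagger}\leq\frac4{3\sigma},\quad
    \eps\norm{\hat\rmH^\dagger}\leq\frac13.
\end{equation*}
The matrices $P_1:=\tilde\rmH\hat\rmH^\dagger$ and $P_2:=\hat\rmH^\dagger\tilde\rmH$ are the orthogonal projectors onto $\im(\hat\rmH)$ and $\im(\hat\rmH^\top)$.
With $\bar h:=hS^{-1/2}$, we have $\norm{\bar h}\leq1$ and $S^{-1/2}\tilde Y_\ff=\bar h^\top\tilde\rmH+RE$.
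Substitution gives
\begin{align*}
    \hat R-R&=\begin{bmatrix}\bar h^\top(I-P_1)-RE\hat\rmH^\dagger&\ 0\end{bmatrix},\\
    \hat R\tilde\rmD&=\bar h^\top(\tilde\rmH-\hat\rmH)+RE(I-P_2).
\end{align*}
Since $\bar h=\rmH\rmH^\dagger\bar h$, the matrix $(I-P_1)\bar h=(I-P_1)(\rmH-\hat\rmH)\rmH^\dagger\bar h$ has norm at most $2\eps/\sigma$.
Hence $\norm{\hat R-R}\leq4\eps/\sigma$, $\norm{\hat R}\leq2$, and $\norm{\hat R\tilde\rmD}\leq2\eps$.
Consequently,
\begin{equation}\label{eq:RD}
    \norm{\hat R\rmD'}\leq4\eps\quad\text{whenever }\norm{\rmD'-\tilde\rmD}\leq\eps.
\end{equation}

For 1), write $w=\rmD g+k$ with $g=\rmD^\dagger w$ and $k=\Pi w$.
The first bound follows from $(\hat R-R)w=\hat R\rmD g+(\hat R-R)k$ and \eqref{eq:RD}.
Next, $\norm{w^\flat-\tilde\rmH g}\leq\eps\norm{g}+\norm{k}$ and $1/\norm{\tilde\rmH}\leq\norm{\hat\rmH^\dagger}$.
Thus both $\norm{\hat\rmH^\dagger w^\flat}$ and $\norm{w^\flat}/\norm{\tilde\rmH}$ are at most
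\begin{equation*}
    \norm{g}+\norm{\hat\rmH^\dagger}(\eps\norm{g}+\norm{k})\leq\tfrac43\lvert w\rvert_\rmD,
\end{equation*}
which gives the second bound.

For 2), let $\rmD'=\col(\rmH',Y_\ff')$ be the data of a system in $\Sigma(\tilde\rmD,\eps)$.
For $g\in\im(\hat\rmH^\top)$,
\begin{equation*}
    \norm{\hat\rmH^\dagger\rmH'g}\geq\norm{g}-\eps\norm{\hat\rmH^\dagger}\norm{g}\geq\tfrac23\norm{g}.
\end{equation*}
So $\rmD'$ is injective on a space of dimension $mL+n$.
The windows of a system with $n$ states span at most this dimension, with equality only if it is observable.
Therefore the system is observable, and each of its windows is $w=\rmD'g$ with $g\in\im(\hat\rmH^\top)$.
By \eqref{eq:RD},
\begin{equation*}
    \norm{\hat Rw}\leq4\eps\norm{g}\leq6\eps\norm{\hat\rmH^\dagger w^\flat}\leq6\eps\norm{Ww^\flat}/\sqrt{\lambda_-}.
\end{equation*}

\section{Proof of Lemma~\ref{lem:LQR}}

We combine the usual inner factorization of the LQR loop \cite{ZDG} with the nuclear-norm bound for Hankel operators \cite{Glover}.
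The hypothesis makes $(\bfA,\bfB)$ stabilizable, and $W$ has full column rank.
Hence the Riccati equation has a stabilizing solution $X$, with gain $\bfK$.
Put $\bfA_c:=\bfA+\bfB\bfK$, $\bfC_c:=W\col(I,\bfK)$, and $\bfD_c:=W\col(0,I_m)$.
Then
\begin{equation}\label{eq:ric}
    \bfA_c^\top X\bfA_c+\bfC_c^\top\bfC_c=X,\quad
    \bfB^\top X\bfA_c+\bfD_c^\top\bfC_c=0.
\end{equation}
With $\Omega:=\bfD_c^\top\bfD_c+\bfB^\top X\bfB$, define
\begin{align*}
    G(z)&:=\left(\bfC_c(zI-\bfA_c)^{-1}\bfB+\bfD_c\right)\Omega^{-1/2},\\
    T_2(z)&:=\bfC_c(zI-\bfA_c)^{-1}\bfE.
\end{align*}
Comparing Fourier coefficients by means of \eqref{eq:ric} gives, on the unit circle, $G^*G=I$ and
\begin{equation*}
    G^*T_2=\Psi:=\sum_{j\geq0}\Psi_jz^j,\quad
    \Psi_j:=\Omega^{-1/2}\bfB^\top(\bfA_c^\top)^jX\bfE.
\end{equation*}

Under the given controller, let $T$ and $V$ be the transfer functions from $d$ to $\eta$ and to $\Omega^{1/2}(u-\bfK\chi)$, respectively.
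Then $T=T_2+GV$ and $G^*T=\Psi+V$.
As the controller is strictly causal and stabilizing, $V$ contains only negative powers of $z$.
The Hankel operator $[\Psi_{i+j}]_{i,j\geq0}$ is therefore a compression of multiplication by $G^*T$, and has norm at most $\gamma$.
Its rank is at most $qN$, so its nuclear norm is at most $qN\gamma$.

For unit vectors $a_1$ and $a_2$, the nuclear norm bounds each of the sums $\sum_j\lvert a_1^*\Psi_{2j}a_2\rvert$ and $\sum_j\lvert a_1^*\Psi_{2j+1}a_2\rvert$, which run along two block diagonals.
Thus $\norm{\Psi}_\infty\leq2qN\gamma$.
Finally, $T_2=(I-GG^*)T+G\Psi$ gives
\begin{equation*}
    \norm{T_2}_\infty\leq(1+2qN)\gamma\leq2qL\gamma.
\end{equation*}

\end{document}
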